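# On the total variation distance between a Gibbs sampler based process and the neutral diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Run a random scan Gibbs sampler on a Pólya urn sample of size $n$, and make a fresh draw from the posterior Dirichlet process every $m$ iterations until $N$ random measures are collected. Favaro, Ruggiero and Walker identified the weak limit of such a chain as the neutral diffusion model. For $m\le n^2$ and $Nm$ at least of order $n^2$, we prove that the joint law of the $N$ measures is within total variation distance $C\sqrt R$ of that of the discretely observed diffusion with the same initial law, where $R=Nn^2(\log n)/m^2$. The bound holds on every Polish space, uniformly in the base probability measure and the initial law. For a nonatomic base measure, $R\to0$ is also necessary for the distance to vanish, and the distance tends to one if $R\to\infty$. On a fixed time interval the critical spacing is then $n^{4/3}(\log n)^{1/3}$ iterations.

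**Keywords and phrases:** Dirichlet process, Gibbs sampler, Fleming–Viot process, Hellinger distance, thinning.

**Contents**

1. Introduction
2. A total variation bound for the thinned chain
3. A matching lower bound

Appendix: Background on the transition function and the death process

## 1. Introduction

Bayesian nonparametrics and population genetics share several basic objects. The law of the Dirichlet process is the equilibrium of the neutral diffusion model, and the Gibbs sampler for a Pólya urn sample is a Moran model. This correspondence has been used to construct time dependent priors from posterior updates; see Walker, Hatjispyros and Nicoleris [21] and Ruggiero and Walker [18]. We ask when the output of such a construction is statistically indistinguishable from the diffusion it approximates.

Let $E$ be a Polish space and $\mathcal P(E)$ its space of probability measures. Fix $\theta>0$ and $P_0\in\mathcal P(E)$. We identify a finite sample with its counting measure $y$, of size $|y|$, and write $\mathscr D_y$ for the law of the Dirichlet process with parameter $\theta P_0+y$ (Ferguson [7]). A *Pólya sequence from $y$* is a sequence that is conditionally i.i.d. from a measure with law $\mathscr D_y$. Equivalently, it follows the urn scheme of Blackwell and MacQueen [1].

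For $n\ge2$, the random scan Gibbs sampler $\{X(k),k\ge0\}$ acts on samples of size $n$. It deletes a uniformly chosen point and, if $y$ remains, adds a point with law $(\theta P_0+y)/(\theta+n-1)$. Given the whole sampler, draw independently

$$Q(k)\sim\mathscr D_{X(k)},\qquad k\ge1. \tag{1.1}$$

Favaro, Ruggiero and Walker [5] represent such a draw as

$$\alpha_nZ_n+(1-\alpha_n)H_n, \tag{1.2}$$

where $\alpha_n\sim\mathrm{Beta}(n,\theta)$, $H_n\sim\mathscr D_0$, and $Z_n$ puts uniform Dirichlet weights on the sample. Their Theorem 2.3 states that, for compact $E$, the chain thinned to one iteration in $n^2$ converges weakly to the neutral diffusion model. In their proof only $Z_n$ carries a time index, whereas in (1.1) all three ingredients are redrawn. As explained after Theorem 2.6, this does not affect the weak limit, but it is needed for approximation in total variation.

Weak convergence is now known for many related chains; see Petrov [17] and the general theory of Féray and Rivera-Lopez [6]. Error bounds are available for smooth functions of two-type models (Ethier and Norman [4]; Gackou, Guillin and Personne [10]) and for stationary laws with infinitely many types (Gan and Ross [11]). Malgieri et al. [16] compare one-step predictive laws with finite dimensional Wright–Fisher transitions. Closest to our aim is the work of Konakov, Mammen and Woerner [15], who approximate in total variation a growing number of observations of a finite dimensional Markov chain by those of a nondegenerate diffusion. We know of no corresponding result for the neutral diffusion with infinitely many types. For the empirical measure of $X(k)$ none is possible when $P_0$ is nonatomic, because the diffusion has infinitely many atoms at each positive time.

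We show that the posterior draw (1.1) makes such an approximation possible, and we find its range of validity. Put $Q_j=Q(jm)$ and $\mathbf Q=(Q_1,\dots,Q_N)$. Throughout, $b\ge2$ is fixed and

$$1\le m\le n^2,\qquad Nm\ge n^2/b,\qquad \tau=\frac m{n^2},\qquad R=\frac{Nn^2\log n}{m^2}. \tag{1.3}$$

Let $\mathbf S$ consist of $N$ observations of the diffusion at spacing $2\tau$, the first having the law of $Q_1$. We prove that

$$\frac{cR}{1+cR}-o(1)\ \le\ d_{TV}(\mathbf Q,\mathbf S)\ \le\ C\sqrt R .$$

The upper bound holds for every $P_0$, and the lower bound for nonatomic $P_0$ as $n\to\infty$. Both hold for every initial law. Thus, for nonatomic $P_0$ and the thinning $m=n^2$ of [5], the distance vanishes exactly when $N=o(n^2/\log n)$. On a fixed interval of diffusion time, it vanishes exactly when $m\gg n^{4/3}(\log n)^{1/3}$.

Section 2 proves the upper bound and Section 3 the lower bound. The Appendix recalls the transition function $\Pi_t$ of the diffusion and gives some estimates for the associated death processes.

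## 2. A total variation bound for the thinned chain

The letters $c,C$ denote positive constants that depend only on $\theta$ and $b$ and may change from line to line. We write $\mu(x)=\mu(\{x\})$, $\langle f,\mu\rangle=\int f\,d\mu$, and $a_{[k]}$, $a_{(k)}$ for falling and rising factorials.

Let $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. The Hellinger distance $h$ is a metric and does not increase when a Markov kernel is applied to both arguments. Moreover, $h^2$ is jointly convex and $d_{TV}\le\sqrt2\,h$.

We begin with a known chain rule; see Jayram [14] and Foster et al. [8]. For completeness we include a stopping argument of the kind used in Jacod and Shiryaev [13, Chapter V].

**Lemma 2.1.** *Let $(\xi_1,\dots,\xi_N)$ take values in Polish spaces, have law $P$, and be adapted to $(\mathcal F_j)$. Let $P'$ be another law, with successive conditional distributions $P'_j$. Then*

$$h^2(P,P')\le10\sum_{j=1}^N\mathbb E\,h^2\big(\mathcal L(\xi_j\mid\mathcal F_{j-1}),\,P_j'(\cdot\mid\xi_1,\dots,\xi_{j-1})\big).$$

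*Proof.* By convexity we may take the natural filtration. Let $h_j^2$ be the $j$th conditional squared distance and $A=\sum_j\mathbb Eh_j^2$. Let $Z_j$ be the density on $\mathcal F_j$ of the absolutely continuous part of $P'$ with respect to $P$. Then $Z$ is a supermartingale with $Z_0=1$, and
$$\mathbb E[\sqrt{Z_j}\mid\mathcal F_{j-1}]=\sqrt{Z_{j-1}}\,(1-h_j^2).$$
Let $\sigma$ be the first $j$ with $Z_j\ge4$, or $N$ if there is none. Then $1-\mathbb E\sqrt{Z_\sigma}\le2A$, and so $\mathbb E(\sqrt{Z_\sigma}-1)^2\le4A$. On $\{\sigma<N\}$ we have $\sqrt{Z_\sigma}\le2(\sqrt{Z_\sigma}-1)^2$. Hence $\mathbb E\sqrt{Z_N}\ge\mathbb E[\sqrt{Z_\sigma};\sigma=N]\ge1-10A$. □

Put $\lambda_\ell=\ell(\ell+\theta-1)/2$ and $r_\ell=\lambda_\ell/\lambda_n$. Let $L(k)$ be the chain that starts at $n$, moves from $\ell$ to $\ell-1$ with probability $r_\ell$, and otherwise stays put. The next representation is a form of the classical lines of descent construction (Tavaré [20]) and of the commutation relations in Fulman [9].

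**Theorem 2.2.** *Given $X(0)$, the sample $X(k)$ has the following law. Keep a uniformly chosen subsample $Y$ of $X(0)$, of independent size $L(k)$, and complete it to size $n$ by a Pólya sequence from $Y$.*

*Proof.* We use induction on $k$. Suppose the current sample consists of $y$, with $|y|=\ell$, and a Pólya sequence from $y$ of length $s=n-\ell$. Updating one of these $s$ points preserves its law, by exchangeability.

Suppose instead that a point $x$ of $y$ is updated. Give that point and its copies in the urn a separate colour, and set $\gamma=\theta+\ell-1$. The number $B$ of copies has distribution

$$\mathbb P(B=i)=\frac{\gamma\,s_{[i]}}{(\gamma+s)_{[i+1]}},\qquad 0\le i\le s. \tag{2.1}$$

The other draws are the initial terms of an independent Pólya sequence from $y-\delta_x$. The replacement point is coloured with probability $B/(\gamma+s)$, and otherwise is the next term of that sequence. By (2.1), the number $B'$ of coloured points after the update satisfies
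$$\mathbb P(B'=0)=\frac\gamma{\gamma+s},\qquad \mathbb P(B'=i+1)=\frac s{\gamma+s}\,\mathbb P(B=i).$$
Given $B'\ge1$, the law of the sample is therefore unchanged. Given $B'=0$, it consists of $y-\delta_x$ and a Pólya sequence from $y-\delta_x$. So a uniformly chosen point of $y$ is lost with probability $(\ell/n)\gamma/(\gamma+s)=r_\ell$. □

By Theorem 2.2 and conjugacy, the thinned chain can be generated as follows. Let $L_1,L_2,\dots$ be independent copies of $L(m)$, and let $X_0=X(0)$. For $j\ge1$:

- take a uniform subsample $Y_j$ of $X_{j-1}$, of size $L_j$;
- draw $Q_j\sim\mathscr D_{Y_j}$;
- form $X_j$ from $Y_j$ and $n-L_j$ i.i.d. points with law $Q_j$.

We use this construction from now on, and set $\mathcal G_j=\sigma(Y_i,Q_i:i\le j)$.

Let $G_k^y(\mu)$ be the law of $Q(k)$ when $X(0)$ consists of $y$ and $n-|y|$ i.i.d. points with law $\mu$. Write $G_k=G_k^0$. With the kernels $K_\ell$ of the Appendix,

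$$\mathcal L(Q_{j+1}\mid\mathcal G_j)=G_m^{Y_j}(Q_j),\qquad G_k=\sum_\ell\mathbb P(L(k)=\ell)K_\ell . \tag{2.2}$$

We first compare $G_k$ with the diffusion, and then estimate the effect of $y$.

**Lemma 2.3.** *Let $n^{5/4}\le k\le n^2$ and $t_k=2(k+n)/n^2$. For every $\mu\in\mathcal P(E)$,*
$$h^2\big(G_k(\mu),\Pi_{t_k}(\mu)\big)\le Cn^2/k^2 .$$

*Proof.* We may assume that $n$ is large. By (2.2) and (A.1), it suffices to compare the law $p_k$ of $L(k)$ with the law of the death process $D$ at time $t_k$.

For $i\ge1$ we have $L(i)\le n-1$, and we can define the martingale differences
$$\xi_i=\frac{L(i)-L(i+1)-r_{L(i)}}{1-r_{L(i)}}.$$
Since $r_\ell\le\ell/n$ and $r_\ell\le C\ell^2/n^2$, the moment bound (A.2) gives, for $i\ge k/4$,
$$\mathbb E\xi_i^2=\mathbb E\frac{r_{L(i)}}{1-r_{L(i)}}\le2\,\mathbb Er_{L(i)}+n\,\mathbb P(L(i)>n/2)\le C\frac{n^2}{k^2}+Cn\frac{n^6}{k^6}\le C\frac{n^2}{k^2}.$$
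If $U$ is the transition matrix of $L$, then $\mathbb E[\xi_i\phi(L(i+1))\mid L(i)]=(U-I)\phi(L(i))$. By the Markov property,
$$\mathbb E\phi(L(s))-\mathbb E\phi(L(s-1))=\mathbb E[\xi_i\phi(L(s))],\qquad 1\le i<s.$$
Let $\bar\xi$ be the average of $\xi_i$ over $s/2\le i<s$. Then $p_s(\ell)-p_{s-1}(\ell)=p_s(\ell)\,\mathbb E[\bar\xi\mid L(s)=\ell]$. For $s\ge k/2$ it follows that $h^2(p_{s-1},p_s)\le\mathbb E\bar\xi^2\le Cn^2/k^3$. The triangle inequality yields

$$h^2(p_s,p_k)\le Cn^2(s-k)^2/k^3. \tag{2.3}$$

This also holds for $s<k/2$, because $h\le1$ and $k\le n^2$.

Let $\sigma_n$ be the time at which $D$ reaches $n$. It is a sum of independent exponential variables with rates $\lambda_i$, $i>n$. Thus $\lambda_n\sigma_n$ has mean $n+O(1)$ and variance $O(n)$. Also $\lambda_nt_k=k+n+O(\sqrt k)$. Hence $W=\lambda_n(t_k-\sigma_n)$ satisfies $\mathbb E(W-k)^2\le Ck$, and $\mathbb P(W<0)\le C/k\le Cn^2/k^2$.

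Let $\Gamma$ be conditionally Poisson with mean $W^+$, with $(W,\Gamma)$ independent of $L$. Then $\mathbb E(\Gamma-k)^2\le Ck$. By uniformization, we may take $D(t_k)=L(\Gamma)$ on $\{W\ge0\}$. Convexity and (2.3) finish the proof. □

Let $\kappa(y)$ be the number of distinct values in $y$, and $\kappa_1(y)$ the number that occur exactly once. Define
$$\Psi(y)=|y|\,\big(\kappa(y)+\kappa_1(y)\log n\big).$$

**Lemma 2.4.** *Let $P_0$ be nonatomic, $|y|\le n$ and $1\le k\le n^2$. If $\mu\sim\mathscr D_y$, then*
$$\mathbb E\,h^2\big(G_k^y(\mu),G_k(\mu)\big)\le C\big(\Psi(y)/k+n^2/k^2\big).$$

*Proof.* We may assume $a=|y|\ge1$. Given $\mu$, reveal the points of $X(0)$ in uniformly random order. By Theorem 2.2, the two laws arise by applying the same kernel to the first $L(k)$ revealed points and to $L(k)$ i.i.d. points with law $\mu$. By (A.2), the event $L(k)>n/2$ contributes at most $Cn^2/k^2$.

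After $s\le n/2$ points have been revealed, let $z$ be the unrevealed part of $y$. The next point has conditional law $\pi=\mu+(z-|z|\mu)/(n-s)$, and $\pi\ge z/n$. Since $\mu$ is purely atomic,

$$h^2(\pi,\mu)\le\frac2{n^2}\sum_{x:\mu(x)>0}\frac{(z(x)-|z|\mu(x))^2}{\mu(x)+z(x)/n}. \tag{2.4}$$

By Lemma 2.1 and $\mathbb EL(k)\le Cn^2/k$, it suffices to bound the expectation of this sum by $C\Psi(y)$. Note that $z$ is independent of $\mu$ and, given its size, is a uniform subsample of $y$. Put $A=\theta+a$.

The terms with $y(x)=0$ have total expectation at most $a^2\theta/A\le\theta a$.

If $y(x)=i\ge2$, then $q=\mu(x)\sim\mathrm{Beta}(i,A-i)$. The hypergeometric mean and variance give $\mathbb E[(z(x)-|z|q)^2\mid q]\le i+(i-aq)^2$. Since $\mathbb Eq^{-1}\le A/(i-1)$ and $i^2/(i-1)\le i+2$, the term has expectation at most
$$2A+(i+2)A-2ai+\frac{a^2i}A=4A+\frac{i\theta^2}A\le Ca.$$

If $y(x)=1$, the term is at most $(q+1/n)^{-1}+a^2q$, where $q\sim\mathrm{Beta}(1,A-1)$. Since $\mathbb P(q\le u)\le Au$, its expectation is at most $1+A\log(n+1)+a\le Ca\log n$. Summing the three contributions proves the claim. □

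**Lemma 2.5.** *Let $P_0$ be nonatomic and $|w|=g$. Suppose that $Y$ has size $a\le n$ and consists of a fixed part of $w$, possibly empty, together with a Pólya sequence from $w$. Then*
$$\mathbb E\Psi(Y)\le C\big(ag+(a+g^2)\log n\big).$$

*Proof.* The urn scheme gives $\mathbb E\kappa(Y)\le g+\sum_{i=0}^{n-1}\theta/(\theta+i)\le g+C\log n$. It remains to show $a\,\mathbb E\kappa_1(Y)\le C(a+g^2)$. If $a\le2g+2$, this follows from $\kappa_1(Y)\le a$.

Otherwise the Pólya sequence has length $s\ge\max(a/2,2)$. Give the points of $w$ different colours, which cannot decrease the number of singletons. A colour can occur exactly once in $Y$ only if it is drawn at most once. By (2.1) with $\gamma=\theta+g-1$, this has probability at most $3(\theta+g)/s$. By exchangeability, the expected number of singletons outside the support of $w$ is $s\theta/(\theta+g+s-1)\le2\theta$. Therefore $a\,\mathbb E\kappa_1(Y)\le2\theta a+6g(\theta+g)$. □

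We can now prove the upper bound.

**Theorem 2.6.** *Assume (1.3), and let $P_0$ and the law of $X(0)$ be arbitrary. Let $\mathbf S=(S_1,\dots,S_N)$ be the Markov chain with kernel $\Pi_{2\tau}$ for which $S_1$ has the law of $Q_1$. Then*
$$d_{TV}(\mathbf Q,\mathbf S)\le C\,\frac{n\sqrt{N\log n}}m=C\sqrt R,$$
*where $C$ depends only on $\theta$ and $b$. The same bound holds if $X(0)$ is an i.i.d. sample from any $\mu\in\mathcal P(E)$ and $S_j=S(2j\tau)$, where $S$ is the neutral diffusion started at $\mu$.*

*Proof.* We may assume that $P_0$ is nonatomic. Indeed, replace $E$ by $E\times[0,1]$ and $P_0$ by $P_0\otimes\mathrm{Leb}$, and put the initial state on $E\times\{0\}$. Projection onto $E$ recovers both chains and does not increase their distance.

We may also assume that $n$ is large and $R\le1$. Then $m\ge n^{4/3}$ and $N\le n^2$.

Write $m-n=k_1+k_2$ with integers $k_1,k_2\ge m/3$. Then $t_{k_1}+t_{k_2}=t_m$ and $t_{m-n}=2\tau$. Lemma 2.3 and the semigroup property give, uniformly in $\mu$,
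$$h^2\big(G_m(\mu),(G_{k_1}G_{k_2})(\mu)\big)+h^2\big(G_{m-n}(\mu),\Pi_{2\tau}(\mu)\big)\le Cn^2/m^2.$$
Let $Y^\mu$ be an i.i.d. sample from $\mu$ of independent size $L(k_1)$, and let $\mu'\sim\mathscr D_{Y^\mu}$. By Theorem 2.2 and conjugacy,
$$G_{m-n}(\mu)=\mathbb E\,G_{k_2}^{Y^\mu}(\mu'),\qquad (G_{k_1}G_{k_2})(\mu)=\mathbb E\,G_{k_2}(\mu').$$
Convexity, Lemma 2.4 and the triangle inequality now yield

$$h^2\big(G_m(\mu),\Pi_{2\tau}(\mu)\big)\le C\big(\mathbb E\Psi(Y^\mu)/m+n^2/m^2\big). \tag{2.5}$$

Apply Lemma 2.1 with the filtration $(\mathcal G_j)$. By (2.2), Lemma 2.4 and (2.5),

$$h^2(\mathbf Q,\mathbf S)\le\frac{CNn^2}{m^2}+\frac Cm\sum_{j=1}^{N-1}\big(\mathbb E\Psi(Y_j)+\mathbb E\Psi(Y^{Q_j})\big). \tag{2.6}$$

Since $\Psi(y)\le C|y|^2\log n$, we have $\mathbb E\Psi(Y_1)\le C\tau^{-2}\log n$.

For $j\ge1$, use Theorem 2.2 with $k=jm$. In law, $X_j$ consists of a sample $w$ of size $L(jm)$ and a Pólya sequence from $w$, and $Q_j\sim\mathscr D_w$ given $w$. Thus Lemma 2.5 applies conditionally to both $Y_{j+1}$ and $Y^{Q_j}$. Their sizes are independent of $w$ and have mean at most $C/\tau$. By (A.2),
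$$\mathbb E\Psi(Y_{j+1})+\mathbb E\Psi(Y^{Q_j})\le C\Big(\frac{\log n}\tau+\frac1{j\tau^2}+\frac{\log n}{j^2\tau^2}\Big).$$
Since $N\le n^2$ and $1/\tau\le bN$, the sum in (2.6) is at most $CN(\log n)/\tau=CmR$. This proves the first statement.

For the second, Lemma 2.1 contributes the additional term $10h^2(G_m(\mu),\Pi_{2\tau}(\mu))$. By (2.5) this is at most $C(\log n)/(m\tau^2)\le CR$. □

**Remark.** If $R\to0$, the two sequences can be coupled so that they are equal with probability tending to one. Weak convergence follows when $E$ is compact and $\mathcal L(Q_1)\Rightarrow\nu$, since the diffusion is Feller and has continuous paths [3]. For $m=n^2$ the limit is the diffusion started from $\nu$ and observed at spacing $2$. For $n^{4/3}(\log n)^{1/3}\ll m\ll n^2$, the linearly interpolated chain converges to that diffusion in $C_{\mathcal P(E)}[0,\infty)$.

These weak limits persist if $\alpha_n$ and $H_n$ in (1.2) are held fixed. Indeed, both versions lie within distance $1-\alpha_n$ of $Z_n$, each with its own $\alpha_n$, while $\mathbb E(1-\alpha_n)^2=O(n^{-2})$ and $N=o(n^2)$. The total variation approximation does not persist for nonatomic $P_0$. Successive states would share infinitely many atoms, whereas by (A.1) those of $\mathbf S$ share finitely many.

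## 3. A matching lower bound

In this section $P_0$ is nonatomic. The posterior draw acts as observation noise, and such noise makes successive increments negatively correlated; compare Gloter and Jacod [12] for real valued diffusions. Heuristically, the correlation has order $n/m$ and is spread over about $\log n$ scales of atom size, which suggests the quantity $R$. We turn this into a test, starting with the conditional moments it requires.

Put
$$\rho=\mathbb E\frac{L(m)}{\theta+L(m)},\qquad \bar X_j=\frac{Y_j}n+\Big(1-\frac{L_j}n\Big)Q_j .$$
For $n\le m\le n^2$, (A.3) gives

$$\rho\ge c,\qquad 1-\rho=\mathbb E\frac\theta{\theta+L(m)}\le C\tau. \tag{3.1}$$

**Lemma 3.1.** *Let $f$ be a bounded function that vanishes $P_0$-almost everywhere.*

*(i) If $\langle f,\mu\rangle=0$ and $\nu\sim\Pi_\delta(\mu)$, then $\mathbb E\langle f,\nu\rangle=0$ and $\mathbb E\langle f,\nu\rangle^2\le\delta\langle f^2,\mu\rangle$.*

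*(ii) Let $n\le m\le n^2$, and allow $f$ to be $\mathcal G_j$-measurable. Given $\mathcal G_j$, the variable $\langle f,Q_{j+1}\rangle$ has mean $\rho\langle f,\bar X_j\rangle$ and variance at most $C\tau\langle f^2,\bar X_j\rangle$.*

*Proof.* If $\nu\sim\mathscr D_y$ and $|y|=\ell$, then $\langle f,\nu\rangle$ has mean $\langle f,y\rangle/(\theta+\ell)$ and variance at most $\langle f^2,y\rangle/(\theta+\ell)^2$.

In (i), (A.1) therefore gives mean zero and second moment at most $2\langle f^2,\mu\rangle\,\mathbb E(\theta+D(\delta))^{-1}$. By (A.3) this is at most $\delta\langle f^2,\mu\rangle$.

In (ii), put $u=\langle f^2,\bar X_j\rangle$. Given $\mathcal G_j$ and $L_{j+1}=\ell$, the variable $\langle f,Y_{j+1}\rangle$ has mean $\ell\langle f,\bar X_j\rangle$. Conditioning further on $X_j$ shows that its variance is at most $\ell u+\ell^2u/n\le2\ell u$. The stated mean follows, and the variance is at most
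$$3u\,\mathbb E\frac1{\theta+L(m)}+u\operatorname{Var}\frac{L(m)}{\theta+L(m)}\le\Big(\frac3\theta+1\Big)(1-\rho)u.\qquad\square$$

The next theorem allows other spacings and initial laws for the diffusion. In particular, the obstruction cannot be removed by rescaling time by a bounded factor.

**Theorem 3.2.** *Let $P_0$ be nonatomic and let $n\to\infty$, with $m,N$ satisfying (1.3). Let $\mathbf S=(S_1,\dots,S_N)$ be a Markov chain with kernel $\Pi_\delta$, where $0<\delta\le b\tau$. The laws of $X(0)$ and $S_1$ are arbitrary and, like $\delta$, may depend on $n$. Then*
$$d_{TV}(\mathbf Q,\mathbf S)\ge\frac{cR}{1+cR}-o(1).$$

*Proof.* Passing to subsequences, we may assume that $R$ is bounded away from zero. We may also assume $m\ge n^{5/4}$ and $N\le n^3$. If $m$ is smaller, thin both sequences further so that the new spacing lies in $[n^{5/4},2n^{5/4}]$. If $N$ is larger, keep only $n^3$ states. These operations do not increase the distance and preserve the assumptions with $2b$ in place of $b$. After either of them the new $R$ tends to infinity, so the reduced case gives $d_{TV}\to1$.

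*Step 1: the test.* For a sequence $(\mu_1,\dots,\mu_N)$ we shall choose uniformly bounded, finitely supported functions $g_j\ge0$. They are indexed by a set $I\subset\{2,\dots,N-1\}$, and $g_j$ depends only on $\mu_1,\dots,\mu_j$. Put $V_j=\langle g_j^2,\mu_j\rangle$. When the sequence is $\mathbf Q$, also put
$$V_j'=\langle g_j^2,Y_j\rangle/n,\qquad B_j=\langle g_j,Y_j-L_jQ_j\rangle.$$
For a deterministic $v\ge cN(\log n)/\tau=cmR$, the choice will satisfy

$$\sum_{j\in I}V_j\le v\quad\text{for every sequence}, \tag{3.2}$$

$$\mathbb P\Big(\sum_{j\in I}V_j'\le40v,\ \ \sum_{j\in I}B_j\ge cv\Big)\to1. \tag{3.3}$$

We first show that this suffices. Let $f_j$ equal $g_j-\langle g_j,\mu_j\rangle$ at the atoms of $\mu_j$ and zero elsewhere. Define
$$T=\sum_{j\in I}\langle f_j,\mu_{j+1}\rangle.$$
For $j\in I$ both $S_j$ and $Q_j$ are purely atomic, so $\langle f_j,\mu_j\rangle=0$ under both laws. By Lemma 3.1(i) and (3.2), $T(\mathbf S)$ has mean zero and variance at most $b\tau v$.

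By Lemma 3.1(ii),
$$T(\mathbf Q)=M+\frac\rho n\sum_{j\in I}B_j,$$
where $M$ is a sum of martingale differences with conditional variances at most $C\tau(4V_j+2V_j')$. Let $M^*$ retain only the terms for which $\sum_{i\in I,\,i\le j}V_i'\le40v$. This condition is $\mathcal G_j$-measurable, so $M^*$ has mean zero and variance at most $C\tau v$.

Couple $\mathbf S$ maximally with $\mathbf Q$. The variable $T(\mathbf S)-M^*$ has mean zero and variance at most $C\tau v$. By (3.1) and (3.3), it is at least $cv/n$ with probability at least $1-d_{TV}(\mathbf Q,\mathbf S)-o(1)$. Cantelli's inequality bounds this probability by $(1+cv/m)^{-1}$, and $v/m\ge cR$ gives the theorem.

It remains to construct the $g_j$. Ties between atoms are broken by a fixed Borel order on $E$.

*Step 2: large atoms, for $n^{5/4}\le m\le n^{3/2}$.* Set
$$\eta=n^{-1/8},\qquad J=\Big\lceil\frac\theta{32}\log n\Big\rceil,\qquad I=\{j:N/2\le j<N\},\qquad v=\frac{8NJ}\tau.$$
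Let $\mathcal A_j$ consist of the $J$ largest atoms of $\mu_{j-1}$ with mass in $[\eta,1/4]$, and let it be empty if there are fewer than $J$. For $x\in\mathcal A_j$, write $p=\mu_{j-1}(x)$ and $q=\mu_j(x)$, and put
$$g_j(x)=\frac1{\sqrt{\tau p}}\min\Big\{2,\Big(1+\frac{p-q}{\Lambda\sqrt{\tau p}}\Big)^+\Big\}.$$
Set $g_j=0$ elsewhere. The constant $\Lambda$ is chosen below.

For large $n$ we have $\Lambda\sqrt{\tau p}\le p/2$, so $g_j(x)=0$ when $q\ge2p$. Thus $V_j\le8J/\tau$, which gives (3.2). Also
$$\mathbb EV_j'\le\frac{4\,\mathbb EL_j}{n\tau\eta}\le\frac{Cn^{-1/8}}\tau,$$
so the first condition in (3.3) follows from Markov's inequality.

Given $\mathcal G_{j-1}$ and $Y_j$, the mass $q$ has law $\mathrm{Beta}(Y_j(x),\theta+L_j-Y_j(x))$, with $q=0$ if $Y_j(x)=0$. Under this law, integration by parts gives, for Lipschitz $\phi$,
$$\mathbb E\big[(Y_j(x)-(\theta+L_j)q)\phi(q)\big]=-\mathbb E\big[q(1-q)\phi'(q)\big].$$
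Apply this to $g_j(x)$ as a function of $q$. Since $g_j\ge0$, and $q(1-q)\ge p/4$ when $|q-p|\le p/2$, we obtain

$$\mathbb E[B_j\mid\mathcal G_{j-1}]\ge\frac1{4\Lambda\tau}\sum_{x\in\mathcal A_j}\mathbb P\big(|q-p|<\Lambda\sqrt{\tau p}\ \big|\ \mathcal G_{j-1}\big)\ge0. \tag{3.4}$$

Let $\Delta_j=\sum_x(Y_j(x)-L_jQ_j(x))^2$. Given $Y_j$, a point $x$ of its support contributes at most $(1+\theta)Y_j(x)$ in expectation. All other points together contribute at most $\theta(1+\theta)L_j$. Hence $\mathbb E\Delta_j\le C/\tau$.

Call $j$ *good* if $|\mathcal A_j|=J$ and $\Delta_{j-1}\le n^2\tau\eta$. For good $j$ and $x\in\mathcal A_j$ we have $|\bar X_{j-1}(x)-p|\le\sqrt{\tau p}\le p$. Lemma 3.1(ii) and (3.1) then give $\mathbb E[(q-p)^2\mid\mathcal G_{j-1}]\le C\tau p$. By Chebyshev's inequality, we can fix $\Lambda$ so that every probability in (3.4) is at least $1/2$ for good $j$.

We claim that $\mathbb P(j\text{ is good})\to1$ uniformly in $j\in I$. The condition on $\Delta_{j-1}$ fails with probability at most $C/(n^2\tau^2\eta)\le Cn^{-3/8}$.

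For the other condition, Theorem 2.2 and (A.2) show that $Q_{j-1}$ has a mixture of laws $\mathscr D_w$ with $\mathbb E|w|\le C$. Its part outside the support of $w$ is $\beta H$, where $H\sim\mathscr D_0$ and $\beta\sim\mathrm{Beta}(\theta,|w|)$, with $\beta=1$ if $w=0$. Thus $\mathbb P(\beta<\sqrt\eta)\to0$ uniformly.

In the stick-breaking representation of $H$ (Sethuraman [19]), the mass left after $J+3$ breaks is $n^{-1/32+o(1)}$ in probability, by the law of large numbers. With probability tending to one, the first $J+3$ breaking proportions all exceed $(\log n)^{-2}$. So, with probability tending to one, $H$ has $J+3$ atoms of mass at least $\sqrt\eta=n^{-1/16}$. At most three atoms of $Q_{j-1}$ exceed $1/4$, and the claim follows.

By Markov's inequality, at least $N/4$ indices are good with probability tending to one. On that event (3.4) gives $\sum_{j\in I}\mathbb E[B_j\mid\mathcal G_{j-1}]\ge v/(256\Lambda)$. Finally $B_j^2\le4J\Delta_j/(\tau\eta)$, so
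$$\mathbb E\Big(\sum_{j\in I}\big(B_j-\mathbb E[B_j\mid\mathcal G_{j-1}]\big)\Big)^2\le\frac{CNJ}{\tau^2\eta}\le\frac{Cv^2}{NJ\eta}=o(v^2),$$
because $N\ge c\sqrt n$. This proves (3.3).

*Step 3: small atoms, for $n^{3/2}<m\le n^2$.* Let $I$ be the set of even integers in $[4,N)$. Among the common atoms of $\mu_{j-1}$ and $\mu_j$ whose $\mu_j$-mass lies in $[n^{-1},n^{-3/4}]$, let $x_j$ have the least such mass. Put $U_j=1/\mu_j(x_j)$, or $U_j=0$ if there is no such atom. Then $0\le U_j\le n$. For $\mathbf Q$, the common atoms are almost surely the points of $Y_j$. We claim that

$$\mathbb E[U_j\mid\mathcal G_{j-2}]\ge c_1(\log n)/\tau \tag{3.5}$$

for a constant $c_1>0$ and all large $n$.

We have $\mathbb P(L(m)\ge1)\ge\rho\ge c$ and $\mathbb EL(m)\le C/\tau$. Together with (3.1) and Markov's inequality, this shows that $L(m)\in[c/\tau,C/\tau]$ with probability bounded below. Condition on $\mathcal G_{j-2}$, $Y_{j-1}$ and $L_j$, with both $a=L_{j-1}$ and $\ell=L_j$ in this range.

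Let $s$ be the number of points of $Y_j$ selected from the $n-a$ points added to $Y_{j-1}$. Since $\mathbb E(\ell-s)=a\ell/n=o(\ell)$, we have $s\ge\ell/2$ with probability at least $1/2$. These $s$ points form a Pólya sequence from $Y_{j-1}$. For $\ell/2\le s\le\ell$, the probability that exactly one of them falls outside the support of $Y_{j-1}$ is
$$\frac{s\theta\,a_{(s-1)}}{(\theta+a)_{(s)}}\ge\frac{s\theta}{\theta+a+s}\,e^{-\theta s/a}\ge c.$$
In that case $Y_j$ has a singleton. Its $Q_j$-mass has law $\mathrm{Beta}(1,\theta+\ell-1)$, whose density is at least $c/\tau$ on $[0,n^{-3/4}]$ because $\ell\le C\sqrt n$. Integrating $1/q$ over $[n^{-1},n^{-3/4}]$ proves (3.5).

Set $v=c_1|I|(\log n)/(2\tau)$. Then $v\ge cmR$, so $v/n\to\infty$. Since $e^{-u}\le1-u/2$ on $[0,1]$, (3.5) gives $\mathbb E\exp(-\sum_{j\in I}U_j/n)\le e^{-v/n}$. Therefore
$$\mathbb P\Big(\sum_{j\in I}U_j<v/2\Big)\le e^{-v/(2n)}\to0.$$
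Let $g_j=U_j\mathbf 1_{\{x_j\}}$ as long as $\sum_{i\in I,\,i<j}U_i<v/2$, and let $g_j=0$ afterwards. Before this stopping, $V_j=U_j$. Hence $\sum V_j\le v/2+n\le v$, which is (3.2). For $\mathbf Q$ we also have $\sum V_j\ge v/2$ with probability tending to one.

Since $N\le n^3$ and $\tau>n^{-1/2}$, (A.2) shows that $\max_{j\le N}L_j\le n^{5/8}$ with probability tending to one. Suppose $L_j\le n^{5/8}$ and $Y_j(x)>40$. Then $Q_j(x)$ stochastically dominates a $\mathrm{Beta}(40,\theta+L_j-40)$ variable, so
$$\mathbb P\big(Q_j(x)\le n^{-3/4}\mid Y_j\big)\le\big((\theta+L_j)n^{-3/4}\big)^{40}\le Cn^{-5}.$$
There are at most $n^4$ such pairs $(j,x)$. Thus, with probability tending to one, every selected atom satisfies $1\le Y_j(x_j)\le40$ and $L_jQ_j(x_j)\le1/2$. On this event $V_j'\le40V_j$ and $B_j\ge V_j/2$ for all $j\in I$. This proves (3.3) and completes the proof. □

Combining Theorems 2.6 and 3.2 gives the thresholds announced in the Introduction.

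**Corollary 3.3.** *Let $P_0$ be nonatomic, assume (1.3), and take $\mathbf S$ as in Theorem 2.6. As $n\to\infty$, $d_{TV}(\mathbf Q,\mathbf S)\to0$ if and only if $R\to0$, and $d_{TV}(\mathbf Q,\mathbf S)\to1$ if $R\to\infty$. In particular:*

*(i) For $m=n^2$, the distance tends to zero if and only if $N=o(n^2/\log n)$.*

*(ii) For $N=\lceil tn^2/(2m)\rceil$ with $t>0$ fixed, it tends to zero if and only if*
$$\frac m{n^{4/3}(\log n)^{1/3}}\to\infty,$$
*and it tends to one if this ratio tends to zero.*

We do not identify the limiting distance when $R$ has a finite positive limit, and we do not claim that the threshold is sharp when $P_0$ has atoms.

## Appendix: Background on the transition function and the death process

The neutral diffusion model is the Fleming–Viot process with mutation operator $f\mapsto\frac\theta2(\langle f,P_0\rangle-f)$, normalized as in [5]; see Ethier and Kurtz [3]. Let $K_\ell(\mu)$ be the law obtained by drawing an i.i.d. sample $Y$ of size $\ell$ from $\mu$ and then a measure from $\mathscr D_Y$. Let $D(t)$ be the death process that starts at infinity and jumps from $\ell$ to $\ell-1$ at rate $\lambda_\ell$. For compact $E$ and arbitrary $P_0$, Ethier and Griffiths [2] proved that the transition function is

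$$\Pi_t(\mu)=\sum_{\ell\ge0}\mathbb P(D(t)=\ell)\,K_\ell(\mu),\qquad t>0. \tag{A.1}$$

The formula does not involve the topology of $E$. By a Borel embedding into $[0,1]$, it defines a transition semigroup for every Polish $E$, and this is the one we use.

For integers $p,k\ge1$, the discrete death chain satisfies

$$\mathbb EL(k)^p\le C_p(1+n^2/k)^p, \tag{A.2}$$

with $C_p$ depending only on $p$ and $\theta$. It suffices to prove this for $p\ge2$. Put $u_k=\mathbb EL(k)_{[p]}$. Since $\ell+\theta-1\ge\ell/2$ for $\ell\ge2$, Jensen's inequality gives
$$u_k-u_{k+1}=\frac p{2\lambda_n}\mathbb E\big[L(k)_{[p]}(L(k)+\theta-1)\big]\ge\frac p{4\lambda_n}u_k^{1+1/p}.$$
By convexity, $u_{k+1}^{-1/p}\ge u_k^{-1/p}+1/(4\lambda_n)$ as long as $u_{k+1}>0$. Thus $u_k\le(4\lambda_n/k)^p$, and (A.2) follows from $\ell^p\le C_p(1+\ell_{[p]})$.

Finally, $\phi(\ell)=\ell/(\theta+\ell)$ satisfies $\lambda_\ell(\phi(\ell-1)-\phi(\ell))=-\theta\phi(\ell)/2$ for $\ell\ge1$, and $\phi(0)=0$. Consequently

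$$\mathbb E\frac{D(t)}{\theta+D(t)}=e^{-\theta t/2},\qquad \mathbb E\frac{L(k)}{\theta+L(k)}=\frac n{n+\theta}\Big(1-\frac\theta{2\lambda_n}\Big)^k. \tag{A.3}$$
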